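\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\opn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\kS}{\kappa_{\bar\Sigma}}
\newcommand{\kG}{\kappa_{\bar\Gamma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\textbf{A Linear Proof of Support Union Recovery\\
in Meta Learning of High-dimensional Precision Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the support union recovery theorem of Zhang, Zheng and Honorio. The theorem concerns $K$ tasks in dimension $N$ whose precision matrices are random perturbations of a common sparse matrix. It shows that one $\ell_1$-regularized log-determinant estimate, fitted to the pooled data, recovers the signed support of the common matrix from $O((\log N)/K)$ samples per task when there are enough tasks. The existing proof solves a restricted nonlinear problem, bounds the remainder of a matrix power series and applies Brouwer's fixed point theorem. We need none of these steps. The estimation error satisfies an exact linear equation whose operator is positive definite and, by the optimality condition, close to the population Hessian on sparse matrices. One linear system and one inner product then give both the support and the error bound. The probabilistic part uses only scalar inequalities. We obtain the theorem with its original assumptions, regularization constants and probability bounds.
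\end{abstract}

\section{Introduction}
The zero pattern of a precision matrix encodes the graph of a Gaussian graphical model. A standard way to estimate it is to minimize the $\ell_1$-regularized log-determinant divergence, a method known as the graphical lasso \cite{yuan,banerjee}. For a single sub-Gaussian distribution in dimension $N$, Ravikumar et al.\ \cite{ravikumar} showed that $O(\log N)$ samples give the correct signs under a mutual incoherence condition. Zhang et al.\ \cite{zhang} extended this to meta learning, where $K$ tasks have random precision matrices and their samples are pooled. Their main result, stated in two parts as Theorems 1 and 2 of \cite{zhang}, is that the pooled estimate recovers the support union of the tasks. This is the result we reprove. Their information-theoretic lower bounds and their second-stage estimator for a novel task are separate results, which we neither use nor treat.

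The main challenge is that the optimality condition involves the inverse of the estimate, while the incoherence condition describes only the linearization of the inverse at the true matrix. The linearization is accurate if the error is sparse and entrywise small, but that is what has to be proved.

Prior works break this circle with a fixed point theorem. Ravikumar et al.\ \cite{ravikumar} use the primal-dual witness method of Wainwright \cite{wainwright09}. They impose sparsity through a restricted problem, bound the linearization remainder with a Neumann series, locate the restricted solution with Brouwer's theorem, and then verify strict dual feasibility. Zhang et al.\ \cite{zhang} follow these steps and add a matrix concentration inequality \cite{tropp} for the random tasks. Van de Geer \cite{vandegeer} treats approximately sparse matrices, again with Brouwer's theorem. Waghmare et al.\ \cite{waghmare} use Banach's theorem instead, which requires a contraction estimate. Graczyk et al.\ \cite{graczyk} obtain sharper conditions than \cite{ravikumar} and allow general polyhedral penalties. Their proof also has a restricted problem, remainder bounds and a fixed point argument.

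In this paper, we avoid the circle by not linearizing. If $\hat\Omega$ is the estimate and $\bar\Omega=\bar\Sigma^{-1}$ is the true matrix, then
\begin{equation}\label{eq:key}
\bar\Sigma\,(\hat\Omega-\bar\Omega)\,\hat\Omega^{-1}=\bar\Sigma-\hat\Omega^{-1}.
\end{equation}
We read this as a linear equation for $\hat\Omega-\bar\Omega$ in which $\hat\Omega^{-1}$ is a coefficient. This coefficient is under control before anything is known about the error, because the optimality condition places it entrywise within the regularization constant of the sample covariance. The problem thus becomes an ordinary lasso problem with a slightly perturbed Gram matrix.

Several ingredients are borrowed. The entrywise bound on $\hat\Omega^{-1}$ is the dual constraint of Banerjee et al.\ \cite{banerjee}, which also motivates the estimator of Cai et al.\ \cite{cai}. Transferring incoherence to a perturbed Gram matrix is a familiar step; see, e.g., \cite{ising}. Our final inner product is the direct argument that the lasso has no false positives, as in \cite[Chapter 7]{buhlmann} and \cite[Section 2]{vandegeer}. The decomposition of the covariance error is from \cite{zhang}, and the scalar estimates are textbook arguments \cite[Chapter 2]{wainwright19}. To our knowledge, what is new is the use of \eqref{eq:key} to make the direct lasso argument apply to the log-determinant problem.

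This paper makes two contributions. First, we prove the deterministic part of the theorem by linear algebra applied to the estimate itself (Lemma \ref{lem:det}). Second, we show that scalar concentration suffices for the stated probability, including its prefactor $2N$ (Lemma \ref{lem:tail}). Apart from elementary facts, the only result we quote is Hoeffding's inequality.

\section{Preliminaries}
This section recalls the model of \cite{zhang}. Table \ref{tab:notation} collects our notation.

\begin{table}[ht]
\caption{Notation. A maximum over an empty set is $0$.}
\label{tab:notation}
\centering
\begin{tabularx}{\textwidth}{lX}
\toprule
Notation & Description\\
\midrule
$\|A\|_\infty$, $\|A\|_1$ & Entrywise norms $\max_{i,j}|A_{ij}|$ and $\sum_{i,j}|A_{ij}|$\\
$\opn{A}_\infty$, $\opn{A}_2$ & Largest absolute row sum and largest singular value\\
$\langle A,B\rangle$, $\|A\|_F$ & Inner product $\sum_{i,j}A_{ij}B_{ij}$ and its norm\\
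$A\succ0$ & $A$ is symmetric with positive eigenvalues\\
$\supp(A)$, $A_S$ & Set of pairs $(i,j)$ with $A_{ij}\ne0$, and vector of the entries indexed by $S$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Sub-Gaussian Tasks with Random Precision Matrices}
A real random variable $X$ is sub-Gaussian with parameter $\sigma$ if $\mathbb E e^{uX}\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$.

\begin{definition}[{\cite[Definition 3]{zhang}}]\label{def:model}
Fix an $N\times N$ matrix $\bar\Omega\succ0$ with inverse $\bar\Sigma$ and smallest eigenvalue $\lambda_{\min}$. Fix $\sigma,\gamma>0$ and $c_{\max}\in(0,\lambda_{\min}/2]$. The samples $X_t^{(k)}\in\mathbb R^N$, $1\le t\le n$, $1\le k\le K$, are generated as follows.

(i) Task $k$ has precision matrix $\bar\Omega^{(k)}=\bar\Omega+\Delta^{(k)}\succ0$ and covariance matrix $\bar\Sigma^{(k)}=(\bar\Omega^{(k)})^{-1}$, where $\Delta^{(1)},\dots,\Delta^{(K)}$ are i.i.d.

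(ii) Almost surely, $\supp(\Delta^{(k)})\subseteq\supp(\bar\Omega)$, $\|\bar\Sigma^{(k)}\|_\infty\le\gamma$ and $\opn{\Delta^{(k)}}_2\le c_{\max}$.

(iii) Conditionally on the precision matrices, the samples are independent, $X_t^{(k)}$ has mean zero and covariance $\bar\Sigma^{(k)}$, and each $X_{t,i}^{(k)}/(\bar\Sigma^{(k)}_{ii})^{1/2}$ is sub-Gaussian with parameter $\sigma$.

We write $\beta:=\|\mathbb E\bar\Sigma^{(1)}-\bar\Sigma\|_\infty$.
\end{definition}

\subsection{Problem Setting}
The goal is to recover the support union $S:=\supp(\bar\Omega)$ from the $nK$ samples. An estimate $\hat\Omega$ is sign-consistent if $\sign(\hat\Omega_{ij})=\sign(\bar\Omega_{ij})$ for all $i,j$, where $\sign(0)=0$.

\section{The Improper Estimation Method}
The method of \cite{zhang} fits one precision matrix to all tasks. For $\lambda>0$, it computes
\begin{equation}\label{eq:estimator}
\hat\Omega=\argmin_{\Omega\succ0}\ \langle\hat\Sigma,\Omega\rangle-\log\det\Omega+\lambda\|\Omega\|_1,
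\qquad
\hat\Sigma:=\frac1{nK}\sum_{k=1}^K\sum_{t=1}^nX_t^{(k)}(X_t^{(k)})^{\mathrm T}.
\end{equation}

\section{Theoretical Results}
We now state the assumption and the theorems, with the constants of \cite{zhang}.

\subsection{Assumptions}
Let $\bar\Gamma:=\bar\Sigma\otimes\bar\Sigma$ be the $N^2\times N^2$ matrix of the linear map $A\mapsto\bar\Sigma A\bar\Sigma$ on $\mathbb R^{N\times N}$.

\begin{assumption}[Mutual incoherence]\label{as:inc}
$\opn{\bar\Gamma_{S^cS}(\bar\Gamma_{SS})^{-1}}_\infty\le1-\alpha$ for some $\alpha\in(0,1]$.
\end{assumption}

Put $\kG:=\opn{(\bar\Gamma_{SS})^{-1}}_\infty$, $\kS:=\opn{\bar\Sigma}_\infty$ and $\omega_{\min}:=\min_{(i,j)\in S}|\bar\Omega_{ij}|$. Let $d$ be the largest number of non-zero entries in a row of $\bar\Omega$. The theorems use the thresholds
\begin{equation*}
\delta^*:=\frac{\alpha^2}{2\kG(\alpha+8)^2}\min\left\{\frac1{3\kS d},\frac1{3\kS^3\kG d}\right\},
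\qquad
\delta^\dagger:=\min\left\{\delta^*,\frac{\alpha\,\omega_{\min}}{4(8+\alpha)\kG}\right\}.
\end{equation*}
In \cite{zhang}, $\delta^\dagger$ is defined by two cases, which are the two branches of this minimum. The failure probabilities are values of the function
\begin{equation}\label{eq:p}
p(\delta,\tau):=2N(N+1)\exp\left(-\frac{nK}2\min\left\{\frac{\delta^2}{64(1+4\sigma^2)^2\gamma^2},1\right\}\right)
+2N\exp\left(-\frac{K\lambda_{\min}^4\tau^2}{128c_{\max}^2}\right).
\end{equation}

\subsection{Main theorems}
We begin with the usual optimality condition. Complete proofs of all statements are in the appendices.

\begin{lemma}\label{lem:kkt}
Problem \eqref{eq:estimator} has a unique solution. It satisfies $\hat\Omega^{-1}=\hat\Sigma+\lambda Z$, where $|Z_{ij}|\le1$ and $Z_{ij}\hat\Omega_{ij}=|\hat\Omega_{ij}|$ for all $i,j$.
\end{lemma}

The first theorem rules out false edges and bounds the error.

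\begin{theorem}[{\cite[Theorem 1]{zhang}}]\label{thm:subset}
In the model of Definition \ref{def:model}, suppose that Assumption \ref{as:inc} holds and $\beta\le\delta^*/2$. Let $\delta\in(0,\delta^*/2]$ and $\lambda=(8\delta+4\delta^*)/\alpha$. Then, with probability at least $1-p(\delta,\delta^*/2-\beta)$,

(i) $\supp(\hat\Omega)\subseteq S$;

(ii) $\|\hat\Omega-\bar\Omega\|_\infty\le\kG\left(\frac8\alpha+1\right)(2\delta+\delta^*)$.
\end{theorem}

\begin{proof}[Proof sketch for Theorem \ref{thm:subset}]
The map $L(A)=\bar\Sigma A\hat\Omega^{-1}$ is positive definite. Let $U$ be the matrix supported on $S$ for which $L(U)$ agrees with $L(\hat\Omega-\bar\Omega)$ on $S$. If $\hat\Sigma$ is entrywise close to $\bar\Sigma$, then so is $\hat\Omega^{-1}$. Hence $L(U)$ is close to $\bar\Sigma U\bar\Sigma$, and we can bound $U$ through $\kG$ and $L(U)_{S^c}$ through Assumption \ref{as:inc}. The latter bound gives $\langle V,L(V)\rangle\le0$ for $V=\hat\Omega-\bar\Omega-U$, so the error equals $U$. It remains to bound $\hat\Sigma-\bar\Sigma$, which we do one entry at a time. See Appendix \ref{app:subset}.
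\end{proof}

The second theorem gives exact recovery.

\begin{theorem}[{\cite[Theorem 2]{zhang}}]\label{thm:sign}
In the model of Definition \ref{def:model}, suppose that Assumption \ref{as:inc} holds and $\beta\le\delta^\dagger/2$. Let $\lambda=8\delta^\dagger/\alpha$. Then, with probability at least $1-p(\delta^\dagger/2,\delta^\dagger/2-\beta)$, the estimate $\hat\Omega$ is sign-consistent, and in particular $\supp(\hat\Omega)=S$.
\end{theorem}

Suppose the other parameters are fixed and $\beta<\delta^\dagger/2$. The first term of \eqref{eq:p} is then small once $n$ is a large multiple of $(\log N)/K$, and the second once $K$ is a large multiple of $\log N$.

\subsection{Range of the Constants}
The proofs use only one property of $\delta^*$, namely
\begin{equation}\label{eq:range}
0<\delta^*\le\xi^*:=\frac{\alpha^2}{27\,\kS\kG d}.
\end{equation}
This holds because $\xi^*/\delta^*=\frac29(\alpha+8)^2\max\{1,\kS^2\kG\}>14$. Both theorems therefore remain true when $\delta^*$ is replaced throughout by the larger number $\xi^*$. The factor $\kS^3\kG^2$ in the denominator of $\delta^*$ comes from the quadratic remainder in \cite{ravikumar,zhang}, which does not arise here. Improvements on the threshold of \cite{ravikumar} were already obtained in \cite{graczyk}, and we do not claim that $\xi^*$ is sharper than those.

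\section{Conclusion}
We have reproved the support union recovery theorem of \cite{zhang} by treating the inverse of the estimate as a coefficient in an exact linear equation. One linear system takes the place of the restricted log-determinant problem, the series expansion and the fixed point theorem. Hoeffding's inequality takes the place of matrix concentration. The deterministic step depends on the data only through $\|\hat\Sigma-\bar\Sigma\|_\infty$, so it applies equally to a single task and to other positive semidefinite covariance estimates.

\begin{thebibliography}{99}
\small
\bibitem{banerjee} O.~Banerjee, L.~El Ghaoui and A.~d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.}, 9:485--516, 2008.
\bibitem{buhlmann} P.~B\"uhlmann and S.~van de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.
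\bibitem{cai} T.~Cai, W.~Liu and X.~Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106:594--607, 2011.
\bibitem{graczyk} P.~Graczyk, B.~Ko{\l}odziejek, H.~Nakashima and M.~Wilczy\'nski. From graphical lasso to atomic norms: high-dimensional pattern recovery. arXiv:2506.13353, 2025.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{ising} P.~Ravikumar, M.~J. Wainwright and J.~D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Ann. Statist.}, 38:1287--1319, 2010.
\bibitem{ravikumar} P.~Ravikumar, M.~J. Wainwright, G.~Raskutti and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.}, 5:935--980, 2011.
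\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{vandegeer} S.~van de Geer. Worst possible sub-directions in high-dimensional models. arXiv:1403.7023, 2014.
\bibitem{waghmare} K.~G. Waghmare, T.~Masak and V.~M. Panaretos. The functional graphical lasso. arXiv:2306.02347, 2023.
\bibitem{wainwright09} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 55:2183--2202, 2009.
\bibitem{wainwright19} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.
\bibitem{yuan} M.~Yuan and Y.~Lin. Model selection and estimation in the Gaussian graphical model. \emph{Biometrika}, 94:19--35, 2007.
\bibitem{zhang} Q.~Zhang, Y.~Zheng and J.~Honorio. Meta learning for support recovery in high-dimensional precision matrix estimation. arXiv:2006.12598, 2020.
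\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:kkt}}
Since $\hat\Sigma$ is positive semidefinite and $\|\Omega\|_1\ge\operatorname{tr}\Omega$, the objective is at least $\sum_i(\lambda\mu_i-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $\Omega$. Its sublevel sets are therefore compact subsets of $\{\Omega\succ0\}$, and a minimizer exists. It is unique because $-\log\det$ is strictly convex.

Put $Z:=(\hat\Omega^{-1}-\hat\Sigma)/\lambda$, so that the smooth part of the objective has gradient $-\lambda Z$ at $\hat\Omega$. Varying the entries $(i,j)$ and $(j,i)$ together shows that $Z_{ij}$ is a subgradient of $|\cdot|$ at $\hat\Omega_{ij}$. This is the stated condition. \qed

\section{Proof of Theorem \ref{thm:subset}}\label{app:subset}

\subsection{The deterministic part}

\begin{lemma}\label{lem:det}
Suppose that Assumption \ref{as:inc} holds. Let $0<\xi\le\xi^*=\alpha^2/(27\kS\kG d)$ and $\lambda=8\xi/\alpha$. If $\|\hat\Sigma-\bar\Sigma\|_\infty\le\xi$, then
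\[
\supp(\hat\Omega)\subseteq S
\qquad\text{and}\qquad
\|\hat\Omega-\bar\Omega\|_\infty\le\frac32\,\kG\left(\frac8\alpha+1\right)\xi .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a linear system.}
Let $D:=\hat\Omega^{-1}-\bar\Sigma$. By Lemma \ref{lem:kkt}, $D=(\hat\Sigma-\bar\Sigma)+\lambda Z$, so
\begin{equation}\label{eq:D}
\|D\|_\infty\le\lambda+\xi\le\frac{9\xi}\alpha
\qquad\text{and}\qquad
D_{ij}\hat\Omega_{ij}\ge(\lambda-\xi)|\hat\Omega_{ij}|\quad\text{for all }i,j.
\end{equation}
For $A\in\mathbb R^{N\times N}$, not necessarily symmetric, define
\[
L(A):=\bar\Sigma A\hat\Omega^{-1}=\bar\Sigma A\bar\Sigma+\bar\Sigma AD .
\]
Then $L(\hat\Omega-\bar\Omega)=-D$, and $\langle A,L(A)\rangle=\|\bar\Sigma^{1/2}A\hat\Omega^{-1/2}\|_F^2>0$ for $A\ne0$. The $S\times S$ block of a positive definite map is invertible, so there is a matrix $U$ with
\[
U_{S^c}=0,\qquad L(U)_S=-D_S .
\]

\textbf{Step 2: bounds on its solution.}
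Let $m:=\|(\bar\Sigma U\bar\Sigma)_S\|_\infty$. We have $(\bar\Sigma U\bar\Sigma)_S=\bar\Gamma_{SS}U_S$ and $(\bar\Sigma U\bar\Sigma)_{S^c}=\bar\Gamma_{S^cS}U_S$. The definition of $\kG$ and Assumption \ref{as:inc} therefore give
\begin{equation}\label{eq:inc}
\|U\|_\infty\le\kG m,\qquad\|(\bar\Sigma U\bar\Sigma)_{S^c}\|_\infty\le(1-\alpha)m .
\end{equation}
Each row of $U$ has at most $d$ non-zero entries. Hence, by \eqref{eq:D}, \eqref{eq:inc} and $\xi\le\xi^*$,
\begin{equation}\label{eq:pert}
\|L(U)-\bar\Sigma U\bar\Sigma\|_\infty=\|\bar\Sigma UD\|_\infty
\le\kS\,d\,\|U\|_\infty\|D\|_\infty\le\frac\alpha3\,m .
\end{equation}
On $S$ we have $L(U)=-D$, so \eqref{eq:pert} gives $m\le\|D\|_\infty+\alpha m/3$, and thus
\begin{equation}\label{eq:m}
\left(1-\frac\alpha3\right)m\le\lambda+\xi .
\end{equation}
On $S^c$, combining \eqref{eq:inc}, \eqref{eq:pert} and \eqref{eq:m} gives
\begin{equation}\label{eq:off}
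\|L(U)_{S^c}\|_\infty\le\left(1-\frac{2\alpha}3\right)m
\le\left(1-\frac\alpha3\right)^2m
\le\left(1-\frac\alpha3\right)(\lambda+\xi)\le\lambda-\xi ,
\end{equation}
where the last inequality holds because $\alpha\lambda/3=8\xi/3\ge2\xi$.

\textbf{Step 3: the solution is the estimation error.}
Let $V:=\hat\Omega-\bar\Omega-U$. Then $L(V)=-D-L(U)$ vanishes on $S$, and $V$ agrees with $\hat\Omega$ on $S^c$. By \eqref{eq:D} and \eqref{eq:off},
\[
\langle V,L(V)\rangle=-\sum_{(i,j)\in S^c}\hat\Omega_{ij}\bigl(D_{ij}+L(U)_{ij}\bigr)\le0 .
\]
Since $L$ is positive definite, $V=0$. Thus $\hat\Omega=\bar\Omega+U$ is supported on $S$. Finally, \eqref{eq:inc}, \eqref{eq:m} and $\alpha\le1$ give $\|U\|_\infty\le\kG m\le\frac32\kG(\lambda+\xi)$, which is the stated bound.
\end{proof}

\subsection{The tail bound}
We use Hoeffding's inequality \cite[Theorem 2]{hoeffding} in the following form. The average of $K$ independent random variables with values in $[-b,b]$ differs from its mean by more than $\tau\ge0$ with probability at most $2\exp(-K\tau^2/(2b^2))$.

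\begin{lemma}\label{lem:tail}
In the model of Definition \ref{def:model}, for all $\delta>0$ and $\tau\ge0$,
\[
\mathbb P\bigl[\|\hat\Sigma-\bar\Sigma\|_\infty>\delta+\tau+\beta\bigr]\le p(\delta,\tau).
\]
\end{lemma}

\begin{proof}
Let $H:=\frac1K\sum_k\bar\Sigma^{(k)}$. Then
\[
\|\hat\Sigma-\bar\Sigma\|_\infty\le\|\hat\Sigma-H\|_\infty+\|H-\mathbb EH\|_\infty+\beta .
\]
We show that the two terms of \eqref{eq:p} bound $\mathbb P[\|\hat\Sigma-H\|_\infty>\delta]$ and $\mathbb P[\|H-\mathbb EH\|_\infty>\tau]$, respectively.

\textbf{Step 1: randomness of the samples.}
Condition on the precision matrices, and let $v:=4\sigma^2\gamma$. Any coordinate $X_i$ of any sample $X$ satisfies $\mathbb Ee^{uX_i}\le e^{vu^2/8}$. With an independent standard normal variable $g$, this gives
\[
\mathbb Ee^{X_i^2/v}=\mathbb Ee^{gX_i\sqrt{2/v}}\le\mathbb Ee^{g^2/4}=\sqrt2 .
\]
Let $Y:=X_iX_j/v$. Since $|Y|\le(X_i^2+X_j^2)/(2v)$, convexity gives $\mathbb Ee^{|Y|}\le\sqrt2<3/2$. For $|s|\le1$, the exponential series then yields
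\[
\mathbb Ee^{sY}\le1+s\,\mathbb EY+s^2\,\mathbb E\bigl(e^{|Y|}-1\bigr)\le\exp\bigl(s\,\mathbb EY+s^2/2\bigr).
\]
Now $(\hat\Sigma-H)_{ij}/v$ is the average of $nK$ independent variables of the form $Y-\mathbb EY$. For either sign, Markov's inequality with $s=\min\{\delta/v,1\}$ gives
\[
\mathbb P\bigl[\pm(\hat\Sigma-H)_{ij}>\delta\bigr]\le e^{-nK(s\delta/v-s^2/2)}\le e^{-nKs^2/2}.
\]
Summing over the two signs and the pairs $i\le j$, and averaging over the precision matrices, we obtain
\[
\mathbb P\bigl[\|\hat\Sigma-H\|_\infty>\delta\bigr]\le
N(N+1)\exp\left(-\frac{nK}2\min\left\{\frac{\delta^2}{16\sigma^4\gamma^2},1\right\}\right).
\]
This is at most the first term of \eqref{eq:p}.

\textbf{Step 2: randomness of the tasks.}
We have $\bar\Sigma^{(k)}-\bar\Sigma=-\bar\Sigma\Delta^{(k)}\bar\Sigma^{(k)}$ and $\opn{\bar\Sigma^{(k)}}_2\le1/(\lambda_{\min}-c_{\max})\le2/\lambda_{\min}$. So the spectral norm of $\bar\Sigma^{(k)}-\bar\Sigma$, and hence the absolute value of each entry, is at most $b:=2c_{\max}/\lambda_{\min}^2$. Hoeffding's inequality for the pairs $i\le j$ gives
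\[
\mathbb P\bigl[\|H-\mathbb EH\|_\infty>\tau\bigr]\le
N(N+1)\exp\left(-\frac{K\lambda_{\min}^4\tau^2}{8c_{\max}^2}\right)\le q^2,
\qquad
q:=2N\exp\left(-\frac{K\lambda_{\min}^4\tau^2}{128c_{\max}^2}\right).
\]
The probability is therefore at most $\min\{1,q^2\}\le q$, and $q$ is the second term of \eqref{eq:p}.
\end{proof}

\subsection{Completing the proof}
Take $\xi=\delta+\delta^*/2$ and $\tau=\delta^*/2-\beta\ge0$. Then $\lambda=8\xi/\alpha$, and $\xi\le\delta^*\le\xi^*$ by \eqref{eq:range}. Since $\delta+\tau+\beta=\xi$, Lemma \ref{lem:tail} shows that $\|\hat\Sigma-\bar\Sigma\|_\infty\le\xi$ with probability at least $1-p(\delta,\delta^*/2-\beta)$. On this event Lemma \ref{lem:det} gives (i). It also gives (ii), because $\frac32\xi\le2\xi=2\delta+\delta^*$. \qed

\section{Proof of Theorem \ref{thm:sign}}
Apply Lemma \ref{lem:tail} with $\delta=\delta^\dagger/2$ and $\tau=\delta^\dagger/2-\beta$, and Lemma \ref{lem:det} with $\xi=\delta^\dagger\le\xi^*$. With the stated probability, $\hat\Omega$ vanishes on $S^c$ and
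\[
\|\hat\Omega-\bar\Omega\|_\infty\le\frac32\,\kG\,\frac{8+\alpha}\alpha\,\delta^\dagger\le\frac38\,\omega_{\min}<\omega_{\min}.
\]
Hence $\hat\Omega_{ij}$ has the sign of $\bar\Omega_{ij}$ for every $(i,j)\in S$ as well. \qed

\end{document}
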